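# Machine Unlearning for Streaming Forgetting Revisited: Short Proofs and Counterexamples

Claude

*Autonomous unpublished manuscript*

## Abstract

Streaming unlearning updates a trained model after each of $T$ deletion requests without revisiting its training set. The main theorem of Shen et al. asserts three guarantees for their algorithm SAFE: per-round error $O(\sqrt T)$, regret $O(\sqrt T+V_T)$, and $(\epsilon,\delta)$-approximate unlearning. Here $V_T$ is the path length of the retrained models. **We do not prove that theorem at full strength, because its second and third assertions are false.** A one-parameter logistic model refutes both, for SAFE and for every algorithm with the same inputs. We prove the first assertion by a triangle inequality, improving it to $O(1)$. The same inequality gives a regret bound with $TV_T$ in place of $V_T$, plus a noise term, and the factor $T$ is necessary. Under additional hypotheses that do not include convexity, one more inequality recovers all three guarantees, with recalibrated noise and perturbed retraining as the reference.

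## 1 Introduction

Deletion requests often arrive one after another, when the training data are no longer available. Shen et al. [1] study this setting and propose SAFE, which answers each request with one normalized, perturbed gradient step from the original model. Their main result [1, Theorem 2] assumes only bounded gradients and bounded parameters. Its regret analysis expands squared distances and telescopes them, as for online gradient descent.

Three issues stand in the way of any proof of that statement. The first is displacement. Before noise is added, SAFE stays within $O(1/\sqrt T)$ of the original model, so a single movement of the retrained model is paid for in every later round. The second is information. Datasets with identical stored statistics can respond differently to the same requests. The third is noise calibration. The prescribed noise corresponds to a distance $W$, whereas two parameters of norm at most $W$ can be $2W$ apart.

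The first issue also suggests a simpler analysis: since every step starts from the same point, each round can be bounded separately. Our contributions are the following.

- We prove a stronger form of part (i) of the theorem, and corrected forms of parts (ii) and (iii), under its own assumptions on the risk (Theorem 1).
- We recover the claimed regret rate when deletions are few and the training loss grows quadratically (Theorem 2).
- We disprove parts (ii) and (iii) as stated (Theorem 3). The same example shows that neither few deletions nor quadratic growth suffices alone.

No result of [1] is used in our proofs.

## 2 Background and Problem Setup

We first fix the unlearning notions, and then state the algorithm and the claim under study.

### 2.1 Background

**Exact Unlearning.** A dataset $D_0$ is a finite list of records $z=(x,y)$, whose values may repeat. A model $f(x;w)$ with $w\in\mathbb R^d$ has loss $\ell_z(w)=\ell(f(x;w),y)$. Nonempty requests $F_t\subset D_{t-1}$, fixed in advance, leave $D_t=D_{t-1}\setminus F_t$. Put

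$$n_t=|D_t|\ge1,\qquad m_t=n_0-n_t,\qquad L_t(w)=\frac1{n_t}\sum_{z\in D_t}\ell_z(w).$$

Exact unlearning returns a minimizer $w_t^*$ of $L_t$.

**Approximate Unlearning.** An approximate method must resemble retraining in distribution.

**Definition 1.** An output $w_t$ satisfies $(\epsilon,\delta)$-approximate unlearning with reference $v_t$ if, for every measurable set $E$,

$$e^{-\epsilon}\Pr[v_t\in E]-\delta\le\Pr[w_t\in E]\le e^\epsilon\Pr[v_t\in E]+\delta .$$

Throughout, $\epsilon>0$ and $0<\delta<1$. The definition in [1], applied to the retraining just described, uses the *exact reference* $v_t=w_t^*$. A common alternative [2, 3] is the *perturbed reference*, which passes $w_t^*$ through the same output noise as the unlearned model. We treat both.

### 2.2 Streaming Unlearning Setup

For a weight $\lambda>0$, the risk of [1] is

$$R_t(w)=L_t(w)+\frac{\lambda}{m_t}\sum_{(x,y)\in D_0\setminus D_t}d_{\rm KL}\big(f(x;w),f(x;w_t^*)\big).\tag{1}$$

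Its two summands are the retention and forgetting terms. With $w_0$ the original model, define

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(R_t(w_t)-R_t(w_t^*)\big),\qquad V_T=\sum_{t=1}^T\|w_t^*-w_{t-1}^*\|,\qquad r_t=\|w_t^*-w_0\|.$$

The hypothesis $\|w\|\le W$ of [1] cannot hold surely for a Gaussian output. We cover two readings at once. Let $\Omega$ be either $\mathbb R^d$, which gives SAFE as written, or the ball $\{\|w\|\le W\}$. Let $\Pi$ be the Euclidean projection onto $\Omega$.

**Assumption 1.** The points $w_0$ and $w_t^*$ have norm at most $W$, and $\|\nabla R_t\|\le U$ on $\Omega$ for every $t$.

The update is

$$w_t=\Pi(w_0-\gamma u_t-b_t),\qquad\gamma=\frac{\sqrt W}{K\sqrt T},\qquad\|u_t\|\le1,\tag{2}$$

where $K>0$ is a constant and $b_t\sim\mathcal N(0,\sigma_t^2I)$ is independent of $u_t$. The perturbed reference is $v_t=\Pi(w_t^*-b_t)$.

In SAFE, $u_t$ is the normalized gradient of a surrogate risk at $w_0$, and we take $u_t=0$ if that gradient vanishes. The noise parameter is

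$$\phi=W\sqrt{2\ln(1.25/\delta)}/\epsilon .$$

It is called a variance in [1] but has the usual form of a standard deviation. By *prescribed noise* we therefore mean either $\sigma_t=\sqrt\phi$ or $\sigma_t=\phi$.

**Claim S** ([1, Theorem 2]). *Under Assumption 1, SAFE with the prescribed noise satisfies:*

(i) $\mathbb E[R_t(w_t)-R_t(w_t^*)]\le O(\sqrt T)$;

(ii) $\mathrm{Reg}_T\le O(\sqrt T+V_T)$;

(iii) *$(\epsilon,\delta)$-approximate unlearning in each round.*

Hidden constants may depend on $U,W,K,\lambda,d,\epsilon,\delta$, but not on $n_0$. Since $T<n_0$, dependence on $n_0$ would make every rate in $T$ vacuous.

**Relationship to Online Learning.** Bounds linear in $V_T$ are known for methods that follow the moving minimizer [4]. Update (2) restarts from $w_0$, so its error is governed by the displacements $r_t$.

## 3 SAFE: A Direct Analysis

We describe the two inequalities behind the upper bounds (Sec. 3.1), and then state the results (Sec. 3.2). Complete proofs are in Appendix A.3.

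### 3.1 Two Inequalities

**Bounding the risk.** Projection is nonexpansive and fixes $w_t^*$, and $R_t$ is $U$-Lipschitz on the convex set $\Omega$. Hence

$$R_t(w_t)-R_t(w_t^*)\le U\|w_t-w_t^*\|\le U\big(r_t+\gamma+\|b_t\|\big).\tag{3}$$

**Bounding the displacement.** Suppose that $w_0=w_0^*$ and that each $\ell_z$ is $G$-Lipschitz on $\Omega$. The function $n_0L_0-n_tL_t$ is a sum of $m_t$ losses. Comparing its values at $w_t^*$ and $w_0$ gives

$$n_t\big[L_t(w_0)-L_t(w_t^*)\big]+n_0\big[L_0(w_t^*)-L_0(w_0)\big]\le Gm_tr_t.\tag{4}$$

Both brackets are nonnegative by optimality, so the right side bounds each summand. This is the classical stability argument for empirical risk minimizers [5, 6].

### 3.2 Theoretical Results

Put $\kappa=\sqrt{2\ln(1/\delta)+2\epsilon}\,/\epsilon$. The first result needs only the hypotheses of Claim S.

**Theorem 1.** *Under Assumption 1, update (2) has the following properties.*

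(i) *In every round,*

$$\mathbb E[R_t(w_t)-R_t(w_t^*)]\le U\big(r_t+\gamma+\sqrt d\,\sigma_t\big).$$

*This is $O(1)$ for the prescribed noise. If the outputs have norm at most $W$, the error is also at most $2UW$.*

(ii) *The regret satisfies*

$$\mathrm{Reg}_T\le U\Big(\frac{\sqrt{WT}}K+\sum_{t=1}^Tr_t+\sqrt d\sum_{t=1}^T\sigma_t\Big).$$

*If $w_0=w_0^*$, then $\sum_tr_t\le TV_T$.*

(iii) *If $\sigma_t\ge\kappa(r_t+\gamma)$, then $w_t$ satisfies Definition 1 with the perturbed reference. In particular, $\sigma_t=\kappa(2W+\gamma)$ suffices.*

Part (i) contains Claim S(i). To recover the rate in Claim S(ii), we consider streams with $Tm_T\le n_T$. Since $T\le m_T$, this includes the regime $m_T\ll\sqrt{n_T}$ invoked in [1, Appendix A.3].

**Theorem 2.** *In addition to Assumption 1, suppose that $w_0=w_0^*$, that each $\ell_z$ is $G$-Lipschitz on $\Omega$, and that $Tm_T\le n_T$.*

(i) *Without noise, the retention term obeys the claimed rate:*

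$$\sum_{t=1}^T\big(L_t(w_t)-L_t(w_t^*)\big)\le G\Big(\frac{\sqrt{WT}}K+V_T\Big).$$

(ii) *Suppose also that $L_0(w)-L_0(w_0)\ge\alpha\|w-w_0\|^2$ for $\|w\|\le W$, where $\alpha>0$. Take $\sigma_t=\kappa\big(\gamma+G/(\alpha T)\big)$. Then every round satisfies Definition 1 with the perturbed reference, and*

$$\mathrm{Reg}_T\le U\big(1+\kappa\sqrt d\big)\Big(\frac{\sqrt{WT}}K+\frac G\alpha\Big).$$

*The expected error of each round is at most $1/T$ times this bound.*

Both theorems hold for arbitrary directions, including $u_t=0$. They do not measure any benefit of SAFE's particular gradient.

## 4 Counterexamples

### 4.1 Counterexample Settings

**Algorithms:** Call a possibly randomized algorithm *summary-based* if its only data-dependent inputs are the requests, $w_0$, $\nabla L_0(w_0)$, and the size, feature mean and feature covariance of each class of $D_0$. SAFE is summary-based for any step size and noise level. Indeed, the moments of its projected features are determined by these moments and by its random projection matrix.

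**Model:** Let $x,w\in\mathbb R$ and $y\in\{0,1\}$, and use the cross-entropy loss. With $s(a)=1/(1+e^{-a})$, the model gives label 1 the probability

$$s\big((w+\tfrac13)\max\{0,1-|x|\}\big).$$

**Datasets:** Fix integers $T\ge1$ and $N\ge0$. There are two instances, indexed by $k\in\{2,8\}$. The table gives the number of records *of each label* at each feature value.

| | $x=-2$ | $x=-1$ | $x=0$ | $x=1$ | $x=2$ |
|---|---|---|---|---|---|
| $k=2$ | $0$ | $4T+N$ | $2T$ | $4T+N$ | $0$ |
| $k=8$ | $T$ | $N$ | $8T$ | $N$ | $T$ |

**Requests:** Each round deletes one record $(0,0)$. Increasing $N$ makes the deleted fraction arbitrarily small.

### 4.2 Results Analysis

The two instances have the same summary, but their retrained models separate.

**Theorem 3.** *Both instances satisfy Assumption 1 with $U=1+\lambda$, $W=2/5$ and $w_0=w_0^*$. Their minimizers are unique, and $V_T\le\ln2$. Moreover:*

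(i) *Every summary-based algorithm has $\mathrm{Reg}_T\ge\lambda T/700$ on at least one instance.*

(ii) *If $\delta<1/2$, then in every round each summary-based algorithm violates Definition 1 with the exact reference on at least one instance.*

(iii) *Fix $\epsilon$, and let $T$ be large enough that $\gamma\le1/20$. For all sufficiently small $\delta$, SAFE as written, with the prescribed noise, violates Definition 1 with the perturbed reference in round $T$ of instance $k=2$.*

Part (i) refutes Claim S(ii). Parts (ii) and (iii) refute Claim S(iii) under either reference.

One invalid step in [1, Appendix A.3] bounds the expected risk gap by $U\,\mathbb E[(u_{t+1}-u_t)^\top(w_t-w_t^*)]$. This quantity vanishes when consecutive directions agree, however large the gap is. The gradient bound supplies only (3).

### 4.3 Ablation Study

The following variations test the hypotheses of our upper bounds. They are verified at the end of Appendix A.3.

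**Without few deletions:** For $N=0$, quadratic growth holds with an absolute constant $\alpha$, and $G=1$. Even the retention term then has linear regret on one instance.

**Without quadratic growth:** For $N=T^2$, we have $Tm_T\le n_T$ and $G=1$, yet the full regret remains linear. Thus Theorem 2(i) does not extend to the forgetting term.

**With a shorter path:** Rescaling gives instances with fixed $U,W$, arbitrarily small $V_T>0$, and regret at least $TV_T/700$. The term $TV_T$ in Theorem 1(ii) is therefore of the right order.

**With better directions:** For $\gamma\le1/7$, update (2) has regret at least $\lambda T/1568$ on instance $k=2$. This holds for any noise level, even if $u_t$ is computed from the whole dataset.

## 5 Conclusion

Of the three guarantees claimed for SAFE, the first follows in stronger form from a triangle inequality. The other two fail on a logistic model with one parameter. With Lipschitz losses, few deletions and quadratic growth, a stability inequality restores all three, provided that the noise is recalibrated and the reference is perturbed. These are worst-case statements and do not contradict the experiments in [1].

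## References

[1] S. Shen, C. Zhang, Y. Zhao, A. Bialkowski, W. Chen and M. Xu. Machine unlearning for streaming forgetting. arXiv:2507.15280, 2025.

[2] A. Sekhari, J. Acharya, G. Kamath and A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. NeurIPS, 2021.

[3] S. Neel, A. Roth and S. Sharifi-Malvajerdi. Descent-to-delete: Gradient-based methods for machine unlearning. ALT, 2021.

[4] T. Yang, L. Zhang, R. Jin and J. Yi. Tracking slowly moving clairvoyant: Optimal dynamic regret of online learning with true and noisy gradient. ICML, 2016.

[5] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan. Stochastic convex optimization. COLT, 2009.

[6] Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. ICML, 2018.

[7] A. Koloskova, Y. Allouah, A. Jha, R. Guerraoui and S. Koyejo. Certified unlearning for neural networks. ICML, 2025.

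[8] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. Foundations and Trends in Theoretical Computer Science 9, 2014.

[9] B. Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. ICML, 2018.

[10] L. Radić, V. Singhal and A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

[11] Retain-forget limits and tradeoffs in machine unlearning with partial information. arXiv:2612.40003.

[12] Y. Hu, B. Schölkopf and A. Sanyal. Online learning and unlearning. arXiv:2505.08557, 2025.

[13] H. Benarroch, J. Atif and O. Cappé. Counterfactual certification for sequential unlearning with long-run performance guarantees. arXiv:2610.17993, 2026.

## A Appendix

### A.1 Related Work

#### A.1.1 Machine Unlearning

The tools in our upper bounds are standard. Combining stability with Gaussian output noise underlies [2, 3], and stability under quadratic growth is studied in [6]. The output-perturbation baseline of Koloskova et al. [7] uses standard deviation $2\phi$ on a ball of radius $W$, and Theorem 1(iii) is a variant of it. Our proof of that part is the usual likelihood-ratio argument [8, Appendix A]. Balle and Wang [9] give the optimal calibration.

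The closest lower bounds are [10, 11]. Radić, Singhal and Sanyal [10] use datasets whose trained models agree but whose retrained models separate after a common deletion. The work [11] derives lower bounds on retention and forgetting risks from limited information, including local gradients. Theorem 3(i) and (ii) use the same principle. What we add is an instance that also matches SAFE's class statistics, satisfies its hypotheses, and keeps $V_T$ bounded along a stream. We know of no earlier refutation or alternative proof of Claim S.

#### A.1.2 Online Learning

Passing from tracking error to dynamic regret by Lipschitz continuity is standard; see, for example, [4]. Hu et al. [12] obtain regret bounds for convex online learning with deletions. Benarroch et al. [13] control long-run risk for smooth strongly convex objectives by fine-tuning on the remaining data. Those settings give the algorithm access to data beyond the summary, so Theorem 3 does not apply to them.

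### A.2 Notation

| Notation | Explanation |
|---|---|
| $n_t,\ m_t$ | Numbers of remaining and deleted records |
| $L_t,\ R_t$ | Retention term and full risk |
| $w_0,\ w_t,\ w_t^*$ | Original, unlearned and retrained parameters |
| $r_t,\ V_T$ | Displacement and path length |
| $\gamma,\ u_t,\ \sigma_t$ | Step size, direction and noise standard deviation |
| $\mathrm{kl}(p,q)$ | KL divergence between Bernoulli laws |
| $Z$ | A standard normal variable |

### A.3 Theoretical Proof

We use two textbook inequalities: $\Pr[Z>c]\le e^{-c^2/2}$ for $c\ge0$, and Pinsker's inequality $\mathrm{kl}(p,q)\ge2(p-q)^2$.

**Proof of Theorem 1.**

(i) Take expectations in (3) and use $\mathbb E\|b_t\|\le\sqrt d\,\sigma_t$. The result is $O(1)$ because $r_t\le2W$, $\gamma\le\sqrt W/K$, and $\phi$ does not depend on $T$. If $\|w_t\|\le W$, the first inequality in (3) gives $2UW$.

(ii) Sum (i) over $t$. If $w_0=w_0^*$, the triangle inequality gives $r_t\le V_T$.

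(iii) Condition on $u_t$. Before projection, the output and the reference have Gaussian laws $P$ and $Q$ with covariance $\sigma_t^2I$. Their means are $\mu\sigma_t$ apart for some $\mu\le1/\kappa$. Under $P$, the log-likelihood ratio $\ln(dP/dQ)$ is distributed as $\mu Z+\mu^2/2$.

Put $c=\sqrt{2\ln(1/\delta)}$ and $h=\sqrt{c^2+2\epsilon}$. Then

$$\mu\le\frac\epsilon h\le\frac{2\epsilon}{h+c}=h-c,$$

so $\mu c+\mu^2/2\le\epsilon$. The log-likelihood ratio therefore exceeds $\epsilon$ with $P$-probability at most $\Pr[Z>c]\le\delta$. Hence $P(E)\le e^\epsilon Q(E)+\delta$ for every $E$. By symmetry, the same holds with $P$ and $Q$ exchanged. These inequalities are preserved by projection and by averaging over $u_t$, and they imply Definition 1. ∎

**Proof of Theorem 2.** Note that $m_t/n_0\le m_t/n_t\le m_T/n_T\le1/T$.

(i) The first summand of (4) gives $L_t(w_0)-L_t(w_t^*)\le Gr_t/T\le GV_T/T$. Without noise, $L_t(w_t)-L_t(w_0)\le G\gamma$. Add these bounds and sum over $t$.

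(ii) The second summand of (4) gives $\alpha r_t^2\le Gr_t/T$, so $r_t\le G/(\alpha T)$. Substitute this into the three parts of Theorem 1. ∎

**Proof of Theorem 3.**

*The hypotheses.* Records with $x\ne0$ have constant loss $\ln2$. After $t$ rounds, the records at $x=0$ consist of $kT$ ones and $kT-t$ zeros. Put

$$q(w)=s(w+\tfrac13),\qquad p_t=\frac{kT}{2kT-t},\qquad\rho_t=\frac{2kT-t}{n_t}\le1 .$$

Up to an additive constant, $L_t(w)=\rho_t\,\mathrm{kl}(p_t,q(w))$. Its unique minimizer is

$$w_t^*=-\tfrac13+a_t,\qquad a_t=\ln\frac{kT}{kT-t}\in[0,\ln2].$$

Thus $|w_t^*|<2/5$. Since $a_t$ increases from $0$, we have $V_T=a_T\le\ln2$.

Every deleted record has $x=0$. Writing $q=q(w)$, Pinsker's inequality gives, for $t\ge1$,

$$R_t(w)-R_t(w_t^*)=\rho_t\,\mathrm{kl}(p_t,q)+\lambda\,\mathrm{kl}(q,p_t)\ge2\lambda(q-p_t)^2.\tag{5}$$

With $a=w+1/3$, differentiation gives

$$R_t'(w)=\rho_t(q-p_t)+\lambda s'(a)(a-a_t).$$

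As $0<s'(a)\le\min\{1/4,e^{-|a|}\}$, we have $|s'(a)(a-a_t)|\le1/e+(\ln2)/4<1$. Hence $|R_t'|\le1+\lambda$ on all of $\mathbb R$.

*The summaries agree.* In both instances, each class has $10T+2N$ records, feature sum $0$, and sum of squared features $8T+2N$. Both have $w_0=-1/3$, $L_0'(w_0)=0$, and the same requests. The outputs of a summary-based algorithm therefore have the same law on both.

(i) The two values of $p_t$ differ by

$$\Delta_t=\frac{2T}{4T-t}-\frac{8T}{16T-t}=\frac{6Tt}{(4T-t)(16T-t)}\ge\frac{3t}{32T}.$$

For any $q,p,p'$ we have $2(q-p)^2+2(q-p')^2\ge(p-p')^2$. By (5), the regrets on the two instances therefore sum to at least

$$\lambda\sum_{t=1}^T\Delta_t^2\ge\frac{9\lambda}{1024\,T^2}\cdot\frac{T^3}3=\frac{3\lambda T}{1024}.$$

One of them is at least $3\lambda T/2048>\lambda T/700$.

(ii) Apply Definition 1 to the complement of $\{w_t^*\}$. It requires $\Pr[w_t=w_t^*]\ge1-\delta>1/2$. The two instances have different minimizers for $t\ge1$, and one law cannot put more than half its mass on each.

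(iii) Put $c=\sqrt{2\ln(1.25/\delta)}$ and $\sigma=\sigma_T$. For small $\delta$ we have $\phi\ge1$, so $\sigma\le\phi=Wc/\epsilon$ under either reading of the noise. Let

$$v=w_0+\gamma,\qquad P=\mathcal N(v,\sigma^2),\qquad Q=\mathcal N(w_T^*,\sigma^2),\qquad E=(-\infty,\ v-\tfrac34c\sigma].$$

Since $w_T\le v-b_T$, we have $\Pr[w_T\in E]\ge P(E)$.

On instance $k=2$, we have $w_T^*-v\ge\ln2-1/20>3W/2$. Hence $\mu=(w_T^*-v)/\sigma\ge3\epsilon/(2c)$. At a point $v-\sigma z$ of $E$ we have $z\ge3c/4$, and so

$$\ln\frac{dP}{dQ}=\mu z+\frac{\mu^2}2\ge\frac{9\epsilon}8 .$$

It follows that

$$\Pr[w_T\in E]-e^\epsilon Q(E)\ge(1-e^{-\epsilon/8})\Pr[Z\ge3c/4]\ge\frac{1-e^{-\epsilon/8}}{\sqrt{2\pi}}\,e^{-(3c/4+1)^2/2}.$$

The last step integrates the normal density over $[3c/4,\,3c/4+1]$. For all large $c$, the right side exceeds $1.25\,e^{-c^2/2}=\delta$. This violates Definition 1. ∎

**Verification of Section 4.3.** Each loss has derivative $0$ or $q-y$, so $G=1$.

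*Without few deletions.* For $N=0$ we have $\rho_t\ge3/20$. Pinsker's inequality gives

$$L_t(w)-L_t(w_t^*)\ge2\cdot\tfrac3{20}\,(q(w)-p_t)^2 .$$

At $t=0$ this implies quadratic growth with an absolute constant, since $p_0=q(w_0)$ and $q'$ has a positive minimum on $[-2/5,2/5]$. For $t\ge1$ it is the lower bound in (5) with $3/20$ in place of $\lambda$. The proof of Theorem 3(i) thus applies to the retention term.

*Without quadratic growth.* For $N=T^2$ we have $n_T=19T+4T^2\ge T^2=Tm_T$, and Theorem 3(i) holds for every $N$.

*With a shorter path.* Start from $\lambda=1$ and fix $0<\eta\le1$. Replace $f(x;w)$ by $f(x;w/\eta)$, $\ell$ by $\eta\ell$, and $\lambda$ by $\eta$. The risk becomes $\eta R_t(w/\eta)$, so $U=2$ and $W=2/5$ remain valid, and the summaries still agree. Now $V_T\le\eta$, while one instance has regret at least $\eta T/700\ge TV_T/700$.

*With better directions.* Let $k=2$ and $t\ge T/2$, so that $p_t\ge4/7$. With probability at least $1/2$ we have $b_t\ge0$. In that event $w_t\le w_0+\gamma$, with or without projection, and so $q(w_t)\le1/2+\gamma/4\le15/28$. By (5), each of these at least $T/2$ rounds contributes at least $\lambda/28^2$ in expectation. The other rounds contribute nonnegative amounts, so $\mathrm{Reg}_T\ge\lambda T/1568$. ∎
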